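# Hessian stability and oracle complexity for probability functions with additive Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi(x)$ be the probability that a Gaussian vector, shifted linearly by a decision $x\in\mathbb R^n$, falls in a given convex set. We prove a Harnack inequality for the Hessian of $-\log\varphi$, with constants independent of the set and of the dimension. Along lines we obtain its sharp form, for which half-spaces are extremal. We then consider the maximization of $\varphi$ over a convex set to relative accuracy $\varepsilon$, by deterministic methods with exact evaluations. Fix an upper bound on the diameter of the feasible set, in units of the noise, and a lower bound on the initial probability. Then $O(\log^{3/2}(1/\varepsilon))$ evaluations suffice in every dimension if they include the Hessian. With gradients alone, the worst-case number is $\min\{n,\varepsilon^{-2/5}\}$, up to a factor $O(\log^{3/2}(1/\varepsilon))$.

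## 1 Introduction

The reliability of a decision $x\in\mathbb R^n$ exposed to a random vector $\xi\in\mathbb R^m$ is measured by a probability function
$$\varphi(x)=\mathbb P[g(x,\xi)\le 0]. \tag{1}$$
In stochastic programming, one maximizes $\varphi$ or imposes a constraint $\varphi(x)\ge p$; see [18]. Each evaluation of $\varphi$ is a multivariate integration, so the number of evaluations is a natural measure of cost.

For Gaussian $\xi$ and $g$ convex in its second argument, van Ackooij and Henrion [21] wrote $\nabla\varphi$ as an integral over the sphere, under smoothness, growth and Slater conditions. Van Ackooij and Malick [22] did the same for $\nabla^2\varphi$. They observed that one sample of directions serves for the value, the gradient and the Hessian, and suggested that second-order methods might therefore be faster.

This raises a question which, to our knowledge, has not been studied: *what does the Hessian of a probability function at one point say about the function elsewhere, and how many gradients is it worth?* We answer it when $g(x,z)=G(Ax+z)$, for an arbitrary convex function $G$.

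For such a general $G$, the only dimension-free complexity bounds we know are those for generic smooth convex functions. They are $O(\varepsilon^{-1/2})$ gradients [17] and, up to a logarithm, $O(\varepsilon^{-2/7})$ Hessians [15]. Both exponents are optimal for the generic classes [1, 16]. Lipschitz continuity of $\nabla\varphi$ and its use in probability maximization are studied in [20], and numerical experience with SQP methods is reported in [4].

We show that the Hessian of $f=-\log\varphi$ varies slowly *relative to itself*, even where it is very small. As a consequence, the number of Hessians drops to $O(\log^{3/2}(1/\varepsilon))$. For gradients the exponent drops from $1/2$ to $2/5$, and no deterministic method can lower it further in high dimension. These bounds count exact evaluations, for a fixed diameter and initial probability.

Two earlier inequalities are close to ours. Jambulapati, Sidford and Tian [9, Lemma 1] proved Hessian stability for the Gaussian convolution of a convex Lipschitz function. Their proof uses that this Hessian is a Gaussian average of positive semidefinite Hessians, a structure that the logarithm in $f$ destroys. Bubeck and Eldan [5] bounded the third moment of a log-concave law in terms of its variance. Here this controls the relative variation of $I-\nabla^2f$, but not that of $\nabla^2 f$.

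The passage from stable Hessians to linear convergence follows [6, 11]. The exponent $2/5$ also has precedents. It occurs for quadratics with a Hessian of bounded Frobenius norm [14], and, with a dimension-dependent factor, for an accelerated quasi-Newton method [10].

Section 2 states the results and Section 3 proves them. Section 4 treats a log-normal example and probability constraints, and discusses the role of the additive structure.

## 2 Stability of the Hessian and oracle complexity

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the order on symmetric matrices.

**Assumption 1 (additive Gaussian noise).** In (1), $\xi\sim\mathcal N(0,R)$ with $R$ positive definite, and $g(x,z)=G(Ax+z)$. The function $G:\mathbb R^m\to\mathbb R$ is convex, the set $\{G\le0\}$ has nonempty interior, and $AA^T\preceq R$.

The last condition is obtained by rescaling $x$. It means that a unit step shifts the noise by at most one standard deviation. No smoothness or growth condition is imposed on $G$, so joint constraints are covered.

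Set $f=-\log\varphi$. We shall see that $f$ is smooth and that $0\preceq\nabla^2f\prec I$. Let $\Phi$ be the standard normal distribution function, and put
$$\psi=-\log\Phi,\qquad q=\psi''.$$
The function $q$ maps $\mathbb R$ onto $(0,1)$, and $q'<0$ by Sampford's inequality [19].

**Theorem 1 (Sharp comparison along lines).** *Let Assumption 1 hold, and let $x,h\in\mathbb R^n$ with $\|h\|=1$. If $h^T\nabla^2f(x)h=0$, then $\varphi$ is constant on $x+\mathbb Rh$. Otherwise, define $a$ by $q(a)=h^T\nabla^2f(x)h$. Then, for all $t\ge0$,*
$$q(a+t)\le h^T\nabla^2f(x+th)h\le q(a-t), \tag{2}$$
$$\psi(a+t)-\psi(a)-t\psi'(a)\le f(x+th)-f(x)-t\langle\nabla f(x),h\rangle\le\psi(a-t)-\psi(a)+t\psi'(a). \tag{3}$$
*For all $a$ and $t$, each bound is attained by one of the half-space probabilities $\varphi(y)=\Phi(a\pm\langle h,y-x\rangle)$.*

In (2), the curvature is measured in the direction of the displacement. The next result controls the whole matrix. We use the conventions $\Phi^{-1}(0)=-\infty$ and $\Phi(-\infty)=0$.

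**Theorem 2 (Harnack inequality for the Hessian).** *Let Assumption 1 hold. For all $x,y\in\mathbb R^n$ and every unit vector $h$,*
$$h^T\nabla^2f(y)h\le\Phi\Big(\Phi^{-1}\big(h^T\nabla^2f(x)h\big)+2\|y-x\|\Big). \tag{4}$$
*Moreover, $\nabla^2f$ is $1$-Lipschitz in operator norm, and for every $\eta\in(0,1]$,*
$$\nabla^2f(y)+\eta I\preceq \exp\Big(\sqrt{8\log(e/\eta)}\,\|y-x\|\Big)\big(\nabla^2f(x)+\eta I\big). \tag{5}$$

Inequality (5) says that $f+\frac\eta2\|\cdot\|^2$ is quasi-self-concordant, a notion going back to [2]. As $a\to+\infty$, we have $q(a)\sim a\Phi'(a)$ and $-q'(a)/q(a)\sim a$. Half-spaces therefore show that the order $\sqrt{\log(e/\eta)}$ in (5) is optimal, and that the constant $2$ in (4) cannot be replaced by a number below $1$.

We now turn to probability maximization. Fix $p\in(0,1)$ and $D\ge2$, and set $\ell=\log(1/p)$. An *instance* consists of:

- a function $\varphi$ satisfying Assumption 1, with any $m$;
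- a compact convex set $X\subset\mathbb R^n$ of diameter at most $D$;
- a point $x_0\in X$ with $\varphi(x_0)\ge p$.

A method knows $X,x_0,p,D$ and $\varepsilon$, and must return $\hat x\in X$ such that
$$\varphi(\hat x)\ge e^{-\varepsilon}\max_X\varphi. \tag{6}$$
It accesses $\varphi$ only by calling an exact oracle at points of $\mathbb R^n$. Other computations are not counted.

Let $N_1(n,\varepsilon)$ be the least number of calls with which a deterministic method achieves (6) on all instances, when the oracle returns $(\varphi,\nabla\varphi)$. Define $N_2(n,\varepsilon)$ likewise for the oracle $(\varphi,\nabla\varphi,\nabla^2\varphi)$.

**Theorem 3 (Hessians versus gradients).** *Let $0<\varepsilon\le\min\{1,\ell\}$ and*
$$T=\Big\lceil20D\sqrt{\log(4eD/\varepsilon)}\,\log(2\ell/\varepsilon)\Big\rceil.$$
*For every $n$, we have $N_2(n,\varepsilon)\le T$ and*
$$\min\Big\{\frac n3,\ c_p\,\varepsilon^{-2/5}-1\Big\}\le N_1(n,\varepsilon)\le T\Big(1+\min\big\{n,\ 14(D\sqrt\ell/\varepsilon)^{2/5}\big\}\Big),$$
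*where $c_p>0$ depends only on $p$. The lower bound remains true if each call also returns the product of the Hessian with one chosen vector.*

In the hard instances, $g$ is a single convex quadratic with $g(x,0)<0$ on $X$. The separation thus already occurs among the smooth constraints to which the Hessian formula of [22] applies.

## 3 Proofs of the main results

### 3.1 Stability of the Hessian

We call a random vector *strongly log-concave* if it has a density $w(y)e^{-\|y\|^2/2}$ with $w$ log-concave. This property is preserved by translation and by conditioning on a convex set. It is also preserved by orthogonal projection, by Prékopa's theorem that marginals of log-concave functions are log-concave [18].

Under Assumption 1, $\xi$ has the law of $AZ+\xi'$, where $Z\sim\mathcal N(0,I_n)$ and $\xi'\sim\mathcal N(0,R-AA^T)$ are independent. With $\gamma$ the density of $Z$, this gives
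$$\varphi(x)=\int\omega(u)\gamma(u-x)\,du>0,\qquad \omega:\mathbb R^n\to[0,1]\ \text{log-concave}. \tag{7}$$
Here $\omega(u)=\mathbb P[G(Au+\xi')\le0]$, which is log-concave by Prékopa's theorem. We first record standard consequences of (7).

**Lemma 1 (Derivatives as moments).** *The function $f$ is smooth and convex. Let $U$ have density $\omega(u)\gamma(u-x)/\varphi(x)$, and let $Y=U-\mathbb EU$. Then $Y$ is strongly log-concave,*
$$\nabla^2f(x)=I-\mathbb E[YY^T],\qquad \nabla^3f(x)[h,h,v]=-\mathbb E[\langle h,Y\rangle^2\langle v,Y\rangle],$$
*and $\|\nabla^2f(x)\|_F^2\le4f(x)$.*

*Proof.* Convexity follows from Prékopa's theorem, and $U$ is strongly log-concave by its definition. We have
$$f(x)=\tfrac12\|x\|^2-\log\int e^{\langle x,u\rangle}\omega(u)\gamma(u)\,du.$$
Differentiating this everywhere finite Laplace transform gives the two formulas. Since $Y$ has a density, the eigenvalues $\lambda_i$ of $\nabla^2f(x)$ lie in $[0,1)$.

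As $\omega\le1$, the relative entropy of the law of $U$ with respect to $\mathcal N(x,I)$ is at most $f(x)$. Among laws with given mean and covariance, this relative entropy is smallest for the Gaussian law. Hence
$$f(x)\ge\tfrac12\sum_i\big(-\lambda_i-\log(1-\lambda_i)\big)\ge\tfrac14\sum_i\lambda_i^2.\qquad\square$$

We must therefore bound third moments by the amount by which a variance falls short of $1$. In dimension one, the classical method of counting sign changes [12] gives the exact bound.

**Lemma 2 (In one direction).** *Let $Y$ be a centered, strongly log-concave real random variable with variance $1-q(a)$. Then $|\mathbb EY^3|\le-q'(a)$.*

*Proof.* Apply Lemma 1 to $\omega=\mathbf 1_{[0,\infty)}$, for which $f=\psi$, at the point $a$. This gives a centered variable $Y_*$ with variance $1-q(a)$ and third moment $-q'(a)$. Its density has the form
$$\rho_*(y)=e^{\alpha y+\beta-y^2/2}\,\mathbf 1_{[y_0,\infty)}(y).$$
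Let $\rho$ be the density of $Y$. Every polynomial of degree at most two has zero integral against $\rho-\rho_*$.

The ratio $\rho/\rho_*$ is log-concave on $[y_0,\infty)$, so the set where it is at least $1$ is an interval. Let $y_1\le y_2\le+\infty$ be its endpoints, with $y_1=y_2=y_0$ if it is empty. On the intervals
$$(-\infty,y_0),\quad(y_0,y_1),\quad(y_1,y_2),\quad(y_2,+\infty),$$
the difference $\rho-\rho_*$ is respectively $\ge0$, $\le0$, $\ge0$ and $\le0$.

If $y_2=+\infty$, the function $(y-y_0)(y-y_1)(\rho-\rho_*)$ is nonnegative with zero integral, so $\rho=\rho_*$ almost everywhere. If $y_2<+\infty$, then
$$\mathbb EY^3-\mathbb EY_*^3=\int(y-y_0)(y-y_1)(y-y_2)(\rho-\rho_*)\,dy\le0.$$
In both cases $\mathbb EY^3\le-q'(a)$. The same argument applies to $-Y$. $\square$

*Proof (of Theorem 1).* Let $H(t)=h^T\nabla^2f(x+th)h$. Take $Y$ from Lemma 1 at the point $x+th$. The variable $\langle h,Y\rangle$ is centered and strongly log-concave, with variance $1-H(t)$ and third moment $-H'(t)$. By Lemma 2, $|(q^{-1}\circ H)'|\le1$ wherever $H>0$.

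Since $q^{-1}(s)\to+\infty$ as $s\downarrow0$, no component of $\{H>0\}$ has a finite endpoint. If $H(0)=0$, then $H\equiv0$, so $f$ is affine and nonnegative on the line, hence constant. Otherwise $|q^{-1}(H(t))-a|\le t$, which is (2). Integrating twice gives (3). For the two half-space probabilities, $f(x+th)=\psi(a\pm t)$, which gives the equality cases. $\square$

For mixed third moments we use two published results. Let $Y$ be centered and strongly log-concave.

**(a)** (Hargé [8].) If $Z$ is standard Gaussian and $u$ is convex, then $\mathbb Eu(Y)\le\mathbb Eu(Z)$.

**(b)** (Fathi [7, Theorem 2.3 and Corollary 2.4], building on Klartag [13].) Suppose also that $Y$ is supported on a closed ball, on which its density is smooth and positive. Then there is a field of *symmetric* matrices $\tau$, with $0\preceq\tau\preceq I$, such that
$$\mathbb E[u(Y)\,Y]=\mathbb E[\tau(Y)\nabla u(Y)]\quad\text{for all smooth }u. \tag{8}$$

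Let $J=\Phi'\circ\Phi^{-1}$, extended continuously by $J(0)=J(1)=0$.

**Lemma 3 (In two directions).** *Let $Y$ be centered and strongly log-concave in $\mathbb R^n$, and let $h,v$ be unit vectors. Put $Y_h=\langle h,Y\rangle$, $Y_v=\langle v,Y\rangle$ and $H=1-\mathbb EY_h^2$. Then $|\mathbb E[Y_h^2Y_v]|\le2J(H)$.*

*Proof.* Let $Z$ be an independent standard Gaussian vector and $s\in(0,1)$. The vector $\sqrt{1-s}\,Y+\sqrt s\,Z$ is an orthogonal projection of $(Y,Z)$, so it is strongly log-concave. Its density is smooth and positive. Conditioning it on a large ball and recentering gives a vector to which (b) applies. For small $s$ and large radius, its moments of order at most three are arbitrarily close to those of $Y$. We may therefore assume (8).

Let $\kappa=\mathbb E[Y_h^2Y_v]$. Apply (8) to $u=Y_h$, $u=Y_h^2$ and $u=Y_hY_v$, and take inner products with $h$, $v$ and $h$ respectively:
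$$\mathbb EY_h^2=\mathbb E[h^T\tau h],\qquad \kappa=2\,\mathbb E[(v^T\tau h)Y_h],\qquad \kappa=\mathbb E[(h^T\tau h)Y_v]+\mathbb E[(h^T\tau v)Y_h].$$
Because $\tau$ is symmetric, the last term equals $\kappa/2$. Set $W=1-h^T\tau(Y)h$. Since $\mathbb EY_v=0$, we obtain
$$\kappa=-2\,\mathbb E[WY_v],\qquad 0\le W\le1,\qquad\mathbb EW=H.$$

If $H=0$, then $W=0$ and $\kappa=0$. Otherwise let $t=-\Phi^{-1}(H)$, and let $Z_1$ be standard normal. By (a),
$$\mathbb E[WY_v]\le tH+\mathbb E(Y_v-t)_+\le tH+\mathbb E(Z_1-t)_+=\Phi'(t)=J(H).$$
The same bound holds for $-v$. $\square$

*Proof (of Theorem 2).* Let $H(x)=h^T\nabla^2f(x)h$. Lemmas 1 and 3 give $\|\nabla H\|\le2J(H)$. Thus $\Phi^{-1}\circ H$ has gradient of norm at most $2$ wherever $H>0$. As in the proof of Theorem 1, $H$ is either identically zero or everywhere positive, and (4) follows. Since $2J\le2\Phi'(0)<1$ and $h$ is arbitrary, the Hessian is $1$-Lipschitz.

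For $H\in(0,1)$, let $t=-\Phi^{-1}(H)$ and $b=J(H)/H=\mathbb E[Z_1\mid Z_1>t]$. Jensen's inequality gives
$$e^{b^2}\le\mathbb E[e^{bZ_1}\mid Z_1>t]\le e^{b^2/2}/H,$$
so $J(H)\le H\sqrt{2\log(e/H)}$. The function $s\mapsto s\sqrt{\log(e/s)}$ increases on $(0,1]$. Treating the cases $H\ge\eta$ and $H<\eta$ separately, we get $J(H)\le(H+\eta)\sqrt{2\log(e/\eta)}$. Hence $\|\nabla\log(H+\eta)\|\le\sqrt{8\log(e/\eta)}$ for every $h$, which proves (5). $\square$

### 3.2 Oracle complexity

Given $\eta\in(0,1]$, define
$$r=\frac1{5\sqrt{\log(e/\eta)}},\qquad\theta=\frac r{4D}, \tag{9}$$
and the model
$$Q_x(x+d)=f(x)+\langle\nabla f(x),d\rangle+d^T(\nabla^2f(x)+\eta I)d.$$
The next lemma adapts the trust-region argument of [6, 11].

**Lemma 4 (Quadratic model).** *If $\|y-x\|\le r$, then $f(y)\le Q_x(y)$. For all $x,y\in X$, the point $x'=x+\theta(y-x)\in X$ satisfies $\|x'-x\|\le r$ and*
$$Q_x(x')\le(1-\theta)f(x)+\theta f(y)+\eta r^2/8.$$

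*Proof.* Let $\|d\|\le r$ and $\mu=d^T(\nabla^2f(x)+\eta I)d$. We have $e^{\sqrt8/5}<2$. So by (5), the second derivative of $t\mapsto f(x+td)+\frac\eta2t^2\|d\|^2$ lies in $[\mu/2,2\mu]$ for $t\in[0,1]$. Therefore
$$\mu/4\le f(x+d)+\tfrac\eta2\|d\|^2-f(x)-\langle\nabla f(x),d\rangle\le\mu.$$
The right inequality gives the first claim.

For the second, take $d=4\theta(y-x)$, so that $\|d\|\le r$ and $x'=x+d/4$. The left inequality gives
$$Q_x(x')-f(x)=\tfrac14\big(\langle\nabla f(x),d\rangle+\mu/4\big)\le\tfrac14\big(f(x+d)-f(x)\big)+\eta r^2/8.$$
Finally, $f(x+d)-f(x)\le4\theta(f(y)-f(x))$ by convexity, since $4\theta\le1$. $\square$

To minimize the model without forming the Hessian, we use the Frobenius bound of Lemma 1. The following method combines the acceleration scheme of [3, 17] with symmetric rank-one updates. Learning a Hessian in Frobenius norm during an accelerated method is the idea of [10].

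**Lemma 5 (Minimization by matrix–vector products).** *Let $C$ be a compact convex set with $0\in C\subset\{\|d\|\le r\}$, let $\chi:\mathbb R^n\to\mathbb R$ be convex, and let $0<\eta\le\Lambda$. Let $H\succeq0$ be an unknown matrix with $\|H\|_F\le\Lambda$, and put $F(d)=\chi(d)+d^THd$. A deterministic method finds $d\in C$ with $F(d)\le\min_CF+\eta r^2$ using at most $5(\Lambda/\eta)^{2/5}$ products $v\mapsto Hv$.*

*Proof.* Put $M=(\Lambda/\eta)^{2/5}\ge1$ and $\beta=\eta M^2$, so that $\Lambda^2/\beta^2=M$. We maintain a known matrix $B$ with $0\preceq B\preceq H$, starting from $B=0$, and write $E=H-B$.

*One step from a point $y$.* Request $Hy$. The function
$$F_y(d)=F(d)-(d-y)^TE(d-y)=\chi(d)+(2d-y)^THy+(d-y)^TB(d-y)$$
is then known, convex, and at most $F$. Let $d^+$ minimize $F_y+\beta\|\cdot-y\|^2$ over $C$. Put $s=d^+-y$ and request $Hs$, which gives $Es$.

If $s^TEs>\beta\|s\|^2$, reject $d^+$, replace $B$ by $B+ww^T$ with $w=Es/\sqrt{s^TEs}$, and compute $d^+$ again. By the Cauchy–Schwarz inequality, $E'=E-ww^T\succeq0$ and $\|w\|^2\ge s^TEs/\|s\|^2>\beta$. Thus
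$$\|E\|_F^2=\|E'\|_F^2+2w^TE'w+\|w\|^4\ge\|E'\|_F^2+\beta^2.$$
Since $B$ is kept from one step to the next, the whole run contains at most $M$ rejections.

Otherwise accept $d^+$. Then $F(d^+)\le F_y(d^+)+\beta\|s\|^2$, and strong convexity of the minimized function gives
$$F(d^+)+\beta\|d-d^+\|^2\le F(d)+\beta\|d-y\|^2\quad\text{for all }d\in C. \tag{10}$$

*Acceleration.* Start from $d_0=v_0=0$, and let $\alpha_j=2/(j+2)$. Let $d_{j+1}$ be the point accepted in the step from $y_j=(1-\alpha_j)d_j+\alpha_jv_j$, and put $v_{j+1}=d_j+(d_{j+1}-d_j)/\alpha_j$.

Let $d^*$ minimize $F$ over $C$, and let $\delta_j=F(d_j)-F(d^*)$. Taking $d=(1-\alpha_j)d_j+\alpha_jd^*$ in (10) gives
$$\frac{\delta_{j+1}}{\alpha_j^2}+\beta\|d^*-v_{j+1}\|^2\le\frac{(1-\alpha_j)\delta_j}{\alpha_j^2}+\beta\|d^*-v_j\|^2.$$
We have $\alpha_0=1$ and $(1-\alpha_j)/\alpha_j^2\le1/\alpha_{j-1}^2$ for $j\ge1$. Telescoping yields $\delta_j\le4\beta r^2/(j+1)^2$, which is at most $\eta r^2$ for $j=\lfloor2M\rfloor$. Each step costs two products, plus one per rejection, so the total is at most $5M$. $\square$

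The products can be simulated with gradients. Finite differences are inexact, so we make them exact for a nearby matrix.

**Lemma 6 (From gradients to products).** *Let $\eta>0$, and suppose $\nabla f(x)$ is known. Any $N$ adaptively chosen requests for matrix–vector products can be answered with at most $\min\{n,N\}$ further evaluations of $\nabla f$, so that the following holds. At every stage, the answers given so far are the exact products by some matrix $\tilde H\succeq\nabla^2f(x)$ with $\|\tilde H-\nabla^2f(x)\|_F\le\eta$.*

*Proof.* By linearity and Gram–Schmidt orthogonalization, it suffices to answer orthonormal requests $v_1,v_2,\dots$, of which there are at most $\min\{n,N\}$. Let $H=\nabla^2f(x)$, $s=\eta/(3n)$ and
$$a_j=\big(\nabla f(x+sv_j)-\nabla f(x)\big)/s.$$
By Theorem 2, $\|a_j-Hv_j\|\le s$. Answer the $j$th request with
$$a_j+\sum_{i<j}(v_j^Ta_i-v_i^Ta_j)v_i+\sqrt{2n}\,s\,v_j.$$

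At any stage, complete the $v_j$ to an orthonormal basis, and set $a_j=Hv_j$ for the added vectors. Let $S$ be the symmetric matrix with $v_i^TSv_j=v_i^Ta_j$ for $i\ge j$. Then $\|S-H\|_F\le\sqrt{2n}\,s$, and the answers are the products by $\tilde H=S+\sqrt{2n}\,sI$. This matrix satisfies $\tilde H\succeq H$ and $\|\tilde H-H\|_F\le3ns=\eta$. $\square$

For the lower bound, we place the classical chain quadratic and its resisting oracle [16, 17] inside a noncentral chi-squared probability.

**Lemma 7 (Hard instances).** *There is $c>0$, depending only on $p$, with the following property. Consider a deterministic method making $N<n/3$ calls, where a call at $(x,v)$ returns $\varphi(x)$, $\nabla\varphi(x)$ and $\nabla^2\varphi(x)v$. On some instance with $X$ the unit ball and $x_0=0$, its output satisfies*
$$f(\hat x)-\min_Xf\ge c\,(N+1)^{-5/2}.$$

*Proof.* Let $m=N+1$ and $u_0=0$. Let $u_1,\dots,u_m\in\mathbb R^n$ be orthonormal vectors, to be chosen below. The matrix $A$ with rows $\frac12(u_i-u_{i-1})^T$, $1\le i\le m$, has $\|A\|\le1$. Take $R=I_m$ and
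$$G(z)=\|z-b\|^2-t_m,\qquad b=\frac{(1,0,\dots,0)^T}{2\sqrt m},\qquad t_m=m+1+\sqrt{\frac{2m+4}{1-p}}.$$
Then Assumption 1 holds and $\varphi(x)=\Psi(\|Ax-b\|^2)$. Here $\Psi(s)$ is the probability that a chi-squared variable with $m$ degrees of freedom and noncentrality $s$ is at most $t_m$. This variable has mean $m+s$ and variance $2m+4s$. Chebyshev's inequality gives $\Psi(s)\ge p$ for $s\le1$, so $\varphi(0)\ge p$.

*The slope of $\Psi$.* Let $P_k$ be the central chi-squared distribution function with $k$ degrees of freedom, and let $\pi_j(s)=e^{-s/2}(s/2)^j/j!$. The standard identities $\Psi(s)=\sum_j\pi_j(s)P_{m+2j}(t_m)$ and $P_k-P_{k+2}=2P_{k+2}'$ give
$$-\Psi'(s)=\sum_{j\ge0}\pi_j(s)P'_{m+2j+2}(t_m)\ge e^{-s/2}P'_{m+2}(t_m)>0.$$
By Stirling's formula, $\sqrt{2m}\,P'_{m+2}(t_m)\to\Phi'((1-p)^{-1/2})>0$ as $m\to\infty$. Hence there is $c>0$, depending only on $p$, such that
$$-\Psi'(s)\ge4c/\sqrt m\quad\text{for all }m\ge1,\ s\in[0,1]. \tag{11}$$

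*The choice of the vectors.* When the $j$th call $(x_j,v_j)$ is made, choose $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to $x_1,v_1,\dots,x_j,v_j$. When the output $\hat x$ is announced, choose $u_m$ orthogonal to all $3N$ previous vectors, with its sign such that $\langle u_m,\hat x\rangle\le0$. These choices are possible because $3N<n$.

The coordinates of $Ax_j-b$ and of $Av_j$ with index larger than $j$ then vanish. So $\|Ax_j-b\|^2$, $A^T(Ax_j-b)$ and $A^TAv_j$ depend only on $u_1,\dots,u_j$. The $j$th answer can therefore be computed when it is requested, and it is consistent with the final instance.

*The error.* The unit vector $x^*=m^{-1/2}\sum_iu_i$ satisfies $Ax^*=b$. The coordinates of $A\hat x-b$ sum to
$$\tfrac12\langle u_m,\hat x\rangle-\tfrac1{2\sqrt m}\le-\tfrac1{2\sqrt m},$$
so $\|A\hat x-b\|^2\ge1/(4m^2)$. Since $\Psi$ is decreasing and at most $1$, (11) gives
$$f(\hat x)-f(x^*)\ge\Psi(0)-\Psi\big(1/(4m^2)\big)\ge c\,m^{-5/2}.\qquad\square$$

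*Proof (of Theorem 3).* The lower bound follows from Lemma 7, with $c_p=c^{2/5}$.

For the upper bounds, take $\eta=\varepsilon/(4D)$ in (9). Given $x_k\in X$, let $X_k=\{y\in X:\|y-x_k\|\le r\}$, and choose $x_{k+1}\in X_k$ with
$$Q_{x_k}(x_{k+1})\le\min_{X_k}Q_{x_k}+2\eta r^2. \tag{12}$$
Put $\Delta_k=f(x_k)-\min_Xf$. We have $\eta r^2=\varepsilon\theta r\le\varepsilon\theta/5$. Lemma 4, with $y$ a minimizer of $f$ on $X$, gives
$$\Delta_{k+1}\le(1-\theta)\Delta_k+\tfrac{17}8\eta r^2\le(1-\theta)\Delta_k+\theta\varepsilon/2.$$
Thus $\Delta_k\le e^{-\theta k}\Delta_0+\varepsilon/2$. Since $\Delta_0\le f(x_0)\le\ell$, we get $\Delta_T\le\varepsilon$, which is (6). One second-order call determines $Q_{x_k}$, so $N_2(n,\varepsilon)\le T$.

It remains to achieve (12) with gradients. The same recursion gives $f(x_k)\le f(x_0)+\varepsilon/2\le2\ell$, so $\|\nabla^2f(x_k)\|_F\le\sqrt{8\ell}$ by Lemma 1. Evaluate $\nabla f(x_k)$, and run the method of Lemma 5 with
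$$C=X_k-x_k,\qquad\chi(d)=\langle\nabla f(x_k),d\rangle+\eta\|d\|^2,\qquad\Lambda=3\sqrt\ell,$$
answering its requests by Lemma 6.

Since $\eta\le\varepsilon/8\le\sqrt\ell/8$, the matrix $\tilde H$ is positive semidefinite with $\|\tilde H\|_F\le\Lambda$. Lemma 5 therefore minimizes the model built on $\tilde H$ to within $\eta r^2$. On $C$ we have $0\le d^T(\tilde H-\nabla^2f(x_k))d\le\eta r^2$, so (12) holds. Each iteration uses at most
$$1+\min\big\{n,\ 5(12D\sqrt\ell/\varepsilon)^{2/5}\big\}$$
first-order calls, and $5\cdot12^{2/5}<14$. $\square$

## 4 Examples and extensions

### 4.1 A log-normal example

Consider the function studied in [22, Section 4.2],
$$\varphi(x)=\mathbb P\Big[\sum_{i=1}^mx_ie^{\xi_i}\le b(x)\Big],\qquad\xi\sim\mathcal N(0,R),\quad R=LL^T,$$
on the region where $b(x)$ and all the $x_i$ are positive. Define $u=u(x)$ by $(Lu)_i=\log(x_i/b(x))$. Then $\varphi(x)=\tilde\varphi(u(x))$, where $\tilde\varphi$ satisfies Assumption 1 with $A=L$ and $G(z)=\sum_ie^{z_i}-1$.

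By (3), one evaluation of $(\tilde\varphi,\nabla\tilde\varphi,\nabla^2\tilde\varphi)$ gives explicit upper and lower bounds on $\varphi$ throughout this region. The upper bounds of Theorem 3 apply when the feasible set is compact and convex in the variable $u$. This holds, for instance, if $b$ is constant and $x$ ranges over a compact subset of the open orthant defined by posynomial inequalities.

### 4.2 Probability constraints

Because $Q_x$ bounds $f$ from above near $x$, it also gives a method for probability constraints that never leaves the feasible set.

**Theorem 4.** *Let Assumption 1 hold. Let $X$ be compact and convex with diameter at most $D$, where $D\ge2$, and let $c:\mathbb R^n\to\mathbb R$ be convex. Put $c^*=\min\{c(x):x\in X,\ \varphi(x)\ge p\}$, and suppose that $x_0\in X$ satisfies $\sigma:=\log(\varphi(x_0)/p)>0$. Given $\varepsilon\in(0,1)$, take $\eta=\min\{1,\varepsilon\sigma/D\}$ in (9), and iterate*
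$$x_{k+1}\in\operatorname{argmin}\{c(y):\ y\in X,\ \|y-x_k\|\le r,\ Q_{x_k}(y)\le\log(1/p)\}.$$
*Then, for all $k$,*
$$\varphi(x_k)\ge p\qquad\text{and}\qquad c(x_k)-c^*\le(\varepsilon+e^{-\theta k})\big(c(x_0)-c^*\big).$$

*Proof.* If $f(x_k)\le\ell$, then $x_k$ is feasible for the subproblem, and $f(x_{k+1})\le\ell$ by Lemma 4. So all iterates are well defined and feasible.

Let $x^*$ be optimal and $y=x^*+\varepsilon(x_0-x^*)$. By convexity,
$$f(y)\le\ell-\varepsilon\sigma,\qquad0\le c(y)-c^*\le\varepsilon\big(c(x_0)-c^*\big).$$
We have $\eta r^2/8=\eta\theta Dr/2\le\theta\varepsilon\sigma$. By Lemma 4, the point $x_k+\theta(y-x_k)$ is therefore feasible for the subproblem. Hence $c(x_{k+1})-c(y)\le(1-\theta)(c(x_k)-c(y))$, and the claim follows by induction. $\square$

The initial gap is thus reduced by the factor $2\varepsilon$ after $\lceil20D\sqrt{\log(e/\eta)}\,\log(1/\varepsilon)\rceil$ second-order evaluations, whatever $n$, $m$ and $G$.

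### 4.3 The role of the additive structure

Theorems 1, 2 and 4 and the upper bounds of Theorem 3 use only the representation (7). They therefore hold for every nonzero function
$$\varphi(x)=\mathbb P[g(x+Z,\xi)\le0],$$
where $g$ is jointly convex, $\xi$ is log-concave, and $Z$ is an independent standard Gaussian error in the implementation of the decision.

Joint convexity alone is not enough. Take $g(x,z)=z+x^4-1$ with $\xi$ standard normal, which satisfies the hypotheses of [22] near $0$. The second derivative of $f(x)=\psi(1-x^4)$ vanishes at $0$ and nowhere else. So (4) fails, whatever constant replaces $2$.

We have not determined the best constant in (4), the optimal dependence on $D$, or the exact logarithmic factors in Theorem 3. Our proofs do not cover Student laws or lower bounds for randomized methods.

## References

1. Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* 178 (2019).
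2. F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4 (2010).
3. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009).
4. I. Bremer, R. Henrion, A. Möller. Probabilistic constraints via SQP solver: application to a renewable energy management problem. *Comput. Manag. Sci.* 12 (2015).
5. S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587.
6. M. B. Cohen, A. Madry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS* (2017).
7. M. Fathi. Stein kernels and moment maps. *Ann. Probab.* 47 (2019); arXiv:1804.04699.
8. G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* 130 (2004).
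9. A. Jambulapati, A. Sidford, K. Tian. Closing the computational-query depth gap in parallel stochastic convex optimization. arXiv:2406.07373.
10. R. Jiang, A. Mokhtari. Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. *NeurIPS* (2023).
11. S. P. Karimireddy, S. U. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.
12. S. Karlin, A. Novikoff. Generalized convex inequalities. *Pacific J. Math.* 13 (1963).
13. B. Klartag. Logarithmically-concave moment measures I. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116, Springer (2014).
14. Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint (2023).
15. R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23 (2013).
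16. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley (1983).
17. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer (2004).
18. A. Prékopa. *Stochastic Programming*. Kluwer (1995).
19. M. R. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24 (1953).
20. W. van Ackooij, C. Chiu, W. de Oliveira, P. Pérez-Aros. Lipschitz gradient guarantees for probability functions and a new algorithm for probability maximization. Preprint, Optimization Online (2026).
21. W. van Ackooij, R. Henrion. Gradient formulae for nonlinear probabilistic constraints with Gaussian and Gaussian-like distributions. *SIAM J. Optim.* 24 (2014).
22. W. van Ackooij, J. Malick. Second-order differentiability of probability functions. *Optim. Lett.* 11 (2017).
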